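# A SHORT PROOF OF THE REGRET BOUND FOR THE IMPROVED UCB ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regret bound of Auer and Ortner [2] for their improved UCB algorithm. The original analysis distinguishes several cases in order to account for the loss of the optimal arm. We replace them with one application of Markov's inequality, which bounds the error probability of a round independently of the number of arms. The resulting bound is also stronger: within $T$ trials, an arm at distance $\Delta\ge\sqrt{\mathrm e/T}$ from the optimum is played at most $\frac{32\log(T\Delta^2)}{\Delta^2}$ times in expectation.

## 1. Introduction

A stochastic multi-armed bandit consists of a set $A$ of $K$ *arms*, one of which a learner plays in each of $T$ trials. The $n$-th play of arm $i$ yields a reward $X_{i,n}\in[0,1]$. We regard all these rewards as drawn in advance. They are independent, and those of arm $i$ have a common distribution with unknown mean $r_i$. Let $r^*:=\max_i r_i$ and $\Delta_i:=r^*-r_i$, and let $N_i$ be the number of plays of arm $i$. The learner wants to minimize the expected *regret* $\sum_{i\in A}\Delta_i\,\mathbb E[N_i]$.

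Logarithmic regret bounds go back to Lai and Robbins [5]. For the UCB algorithm, Auer et al. [1] showed that a suboptimal arm $i$ contributes at most $const\cdot\frac{\log T}{\Delta_i}$ to the regret. Later, Auer and Ortner [2] reduced $\log T$ to $\log(T\Delta_i^2)$ with a variant of UCB that eliminates arms. Their main result (Theorem 3.1 in the revised version of [2]) bounds its regret, for every $\lambda\ge\sqrt{\mathrm e/T}$, by

$$\sum_{i:\Delta_i>\lambda}\left(\Delta_i+\frac{32\log(T\Delta_i^2)}{\Delta_i}+\frac{96}{\Delta_i}\right)+\sum_{i:0<\Delta_i\le\lambda}\frac{64}{\lambda}+\max_{i:\Delta_i\le\lambda}\Delta_iT. \tag{1}$$

In this note we prove (1) for the same algorithm, and without the terms $\Delta_i$, $\frac{96}{\Delta_i}$ and $\frac{64}{\lambda}$. Apart from Markov's inequality, we only use Hoeffding's lemma [4]: for a random variable $X\in[0,1]$ and any real $s$,

$$\mathbb E\big[\mathrm e^{s(X-\mathbb E X)}\big]\le \mathrm e^{s^2/8}. \tag{2}$$

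### 1.1. Comparison to earlier proofs

Elimination algorithms [3] are easy to analyze when their confidence intervals are wide. A union bound shows that with high probability all estimates are accurate, and then each arm can be treated on its own (see e.g. [11, Section 1.3]). For the shorter intervals of [2], this union bound costs an extra factor $K$, since any arm may eliminate the optimal one.

The known remedy is to weigh each error by the damage it does. Auer and Ortner distinguish three cases. In the hardest one, they ask in which round and by which arm the optimal arm is eliminated, determine which arms can still be present, and rearrange a double sum over rounds and arms. Mukherjee et al. [9] keep these cases for a variant that uses variance estimates. Perchet and Rigollet [10] treat a related algorithm by means of nested events, a maximal inequality, and summation by parts. They also point out that elimination by nearly optimal arms must be accounted for, which is the source of the second sum in (1). A version of the algorithm appears as an exercise in [7, Chapter 6]. Recently, Wang [13] charged the first erroneous round at the scale of the remaining gaps to analyze elimination in linear bandits.

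We show that no such accounting is needed for (1), because the factor $K$ can be avoided in the first place. All arms together are played only $T$ times, and Lemma 3.3 below pays for each play instead of each arm. After that, the easy analysis applies. Bounds of order $\log(T\Delta_i^2)/\Delta_i^2$ for individual arms are known for index policies [6], but we are not aware of one for the algorithm of [2].

Several ingredients are borrowed. The choice of the round in which a suboptimal arm should be eliminated is that of [2]. As in [10], we estimate differences of means directly. The proof of Lemma 3.3 combines the exponential moment method [4] with the usual proof of Wald's identity [12]. Controlling errors per observation rather than per test is familiar from change-point detection [8].

## 2. The Improved UCB Algorithm

The algorithm proceeds in rounds $m=0,1,\dots,\lfloor\frac12\log_2\frac T{\mathrm e}\rfloor$, with parameters

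$$x_m:=\frac{T}{4^m},\qquad n_m:=\big\lceil 2\cdot4^m\log x_m\big\rceil,\qquad w_m:=\sqrt{\frac{2\log x_m}{n_m}}\le 2^{-m}. \tag{3}$$

Thus the rounds are exactly the $m\ge0$ with $x_m\ge\mathrm e$. As $\frac{\log x}{x}$ decreases for $x\ge \mathrm e$, the numbers $n_m$ are nondecreasing. In the notation of [2], we have $x_m=T\tilde\Delta_m^2$, and $w_m$ is the full length of a confidence interval. Figure 1 restates the algorithm in these terms.

> Start with $B_0:=A$. In round $m$:
>
> **Play.** If $B_m$ contains only one arm, play it in all remaining trials. Otherwise, bring the total number of plays of every arm in $B_m$ up to $n_m$.
>
> **Eliminate.** With $\hat r_j$ denoting the average reward of arm $j$ so far, set
> $$B_{m+1}:=\{i\in B_m \mid \hat r_j-\hat r_i\le w_m\text{ for all }j\in B_m\}.$$

FIGURE 1. The algorithm of Auer and Ortner.

The run stops after trial $T$. Any trials left after the last round are spent on arms that have not been eliminated. Neither the choice among these arms nor the order of plays within a round matters for the analysis. We call round $m$ *completed* if $|B_m|>1$ and all its plays are made within the $T$ trials.

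## 3. Regret Bounds for a Known Horizon

**Theorem 3.1.** *For each arm $i$ with $T\Delta_i^2\ge\mathrm e$, the improved UCB algorithm satisfies*

$$\mathbb E[N_i]\le\frac{32\log(T\Delta_i^2)}{\Delta_i^2}. \tag{4}$$

*Consequently, for all $\lambda\ge\sqrt{\mathrm e/T}$ its expected regret is at most*

$$\sum_{i:\Delta_i>\lambda}\frac{32\log(T\Delta_i^2)}{\Delta_i}+\max_{i:\Delta_i\le\lambda}\Delta_iT. \tag{5}$$

*Remark 3.2.* The bound (5) is obtained from (1) by deleting nonnegative terms. Hence Theorem 3.1 contains the main theorem of [2], with its constants and for all $K$, $T$ and $\lambda$ admitted there.

Fix an optimal arm $*$. We call round $m$ *misleading* if it is completed, $*\in B_m$, and at its end

$$\hat r_j-\hat r_*+\Delta_j>w_m\quad\text{for some } j\in B_m. \tag{6}$$

**Lemma 3.3.** *Round $m$ is misleading with probability at most $2/x_m$.*

*Remark 3.4.* A union of Chernoff bounds amounts to applying Markov's inequality to a sum $\sum_j\mathrm e^{Y_j}$. Every arm contributes $\mathrm e^0=1$ to this sum before it is ever played, which causes the factor $K$. The idea of the following proof is to subtract from $\mathrm e^y$ its tangent at $0$.

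*Proof of Lemma 3.3:* Write $w:=w_m$ and $x:=x_m$, and let $\varphi(y):=\mathrm e^y-1-y\ge0$. For each arm $j\ne *$ consider the random walk

$$Y_{j,n}:=\sum_{s=1}^n\Big(2w\,(X_{j,s}-X_{*,s}+\Delta_j)-w^2\Big).$$

A step $\xi$ of this walk has mean $-w^2$. Applying (2) to its two independent rewards gives $\mathbb E[\mathrm e^\xi]\le1$. Therefore

$$\mathbb E[\varphi(y+\xi)]\le\varphi(y)+w^2\quad\text{for all real } y. \tag{7}$$

Let $\tau_j$ be the number of plays of arm $j$ in the completed rounds among $0,\dots,m$. Which arms take part in a round, and hence whether it will be completed, is determined before the round starts. So the event $\{\tau_j\ge n\}$, like $Y_{j,n-1}$, depends only on the rewards $X_{a,s}$ with $a\in A$ and $s<n$. Conditioning on these rewards and using $\varphi(0)=0$, we get from (7)

$$\mathbb E\big[\varphi(Y_{j,\tau_j})\big]=\sum_{n=1}^{n_m}\mathbb E\Big[\mathbf 1_{\{\tau_j\ge n\}}\big(\varphi(Y_{j,n})-\varphi(Y_{j,n-1})\big)\Big]\le w^2\,\mathbb E[\tau_j].$$

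Since $\sum_j\tau_j\le T$, the nonnegative sum $\Phi:=\sum_{j\ne*}\varphi(Y_{j,\tau_j})$ satisfies $\mathbb E[\Phi]\le w^2T\le x$.

If round $m$ is misleading, then the arm $j$ in (6) differs from $*$ and has $\tau_j=n_m$ and $Y_{j,n_m}>n_mw^2=2\log x$. As $\varphi$ increases on $[0,\infty)$ and $x\ge\mathrm e$, this implies

$$\Phi\ge x^2-1-2\log x\ge \frac{x^2}{2}.$$

By Markov's inequality, this happens with probability at most $2/x$. □

*Proof of Theorem 3.1:* We may assume that $T\Delta_i^2>64$. Otherwise (4) follows from $N_i\le T$, because $y\le32\log y$ for $\mathrm e\le y\le64$. Let $k$ be the smallest integer with $2^{-k}<\Delta_i/2$, so that

$$\frac{4}{\Delta_i^2}<4^k\le\frac{16}{\Delta_i^2}. \tag{8}$$

Then $x_k>4$, so $k$ is one of the rounds of the algorithm.

Suppose that none of the rounds $0,\dots,k$ is misleading. Then $*$ is not eliminated in these rounds, since its elimination would imply (6). Thus arm $i$ is never the only arm left in these rounds, and it is played at most $n_k$ times in them. If it is still present when round $k$ is completed, then $\hat r_*-\hat r_i\ge\Delta_i-w_k>w_k$, and it is eliminated. Hence $N_i\le n_k$.

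As $N_i\le T$ always holds, Lemma 3.3, (3) and (8) give

$$\mathbb E[N_i]\le n_k+T\sum_{m=0}^k\frac{2}{x_m}\le 1+2\cdot4^k\log x_k+\frac83\cdot4^k\le\frac{1+32\log(T\Delta_i^2/4)+\frac{128}{3}}{\Delta_i^2}.$$

This proves (4), since $1+\frac{128}3<44<32\log4$. To obtain (5), apply (4) to the arms with $\Delta_i>\lambda$ and note that all other arms together are played at most $T$ times. □

## 4. When the Horizon Has to Be Guessed

The proof of (1) is complete at this point. We add what it does and does not yield for unknown $T$. For this setting, Auer and Ortner restart their algorithm in periods $\ell=0,1,\dots$ with horizons $\tilde T_\ell:=2^{2^\ell}$.

### 4.1. Upper bound

Let $T\Delta_i^2\ge\mathrm e$ and $y_\ell:=\tilde T_\ell\Delta_i^2$. The periods with $y_\ell<\mathrm e$ have total length at most $2\mathrm e/\Delta_i^2$. In each of the others (4) applies, and $\log y_{\ell+1}\ge2\log y_\ell$. The sum of these bounds is therefore at most twice the last one. Since every period that begins by trial $T$ has $\tilde T_\ell\le T^2$, we obtain the following.

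**Corollary 4.1.** *For each arm $i$ with $T\Delta_i^2\ge \mathrm e$, the restarted algorithm satisfies*

$$\mathbb E[N_i]\le\frac{64\log(T^2\Delta_i^2)+2\mathrm e}{\Delta_i^2}.$$

### 4.2. An example

Theorem 4.1 of [2] states a bound with $\log(T\Delta_i^2)$ in this setting as well. Its proof assumes that the last guess $\tilde T_\ell$ is at most $T$, and for general $T$ such a bound does not hold.

To see this, let $S:=\tilde T_\ell=4^m$ with $\ell$ large, and take two arms with constant rewards $1$ and $1-\Delta$, where $\Delta:=2^{-m-1}$. Period $\ell+1$ has horizon $S^2$, so that $n_m=\lceil2S\log S\rceil\le S^2/2$. For all $k\le m$ we have $w_k^2\ge4^{-k}/2>\Delta^2$, so round $m$ of this period is completed with both arms. Let $T$ be the trial at which it ends. Then $2n_m\le T\le2n_m+2S$, and hence $\log S\le T\Delta^2\le1+\log S$. The regret is at least $\Delta n_m\ge\frac{\log S}{2\Delta}$, which for large $S$ exceeds any fixed multiple of $\frac{\log(T\Delta^2)}{\Delta}$.

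## 5. Conclusion

The improved UCB algorithm can be analyzed one arm at a time, because the probability of a misleading round has a bound that does not involve the number of arms. This removes the case distinction from the proof and three of the terms from the bound (1). In particular, nearly optimal arms cost no more than the regret of playing them. Lemma 3.3 uses little about the elimination rule beyond the limit on the total number of plays, so it may also be useful for other elimination algorithms.

## References

[1] Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Mach. Learn.*, 47:235–256, 2002.

[2] Peter Auer and Ronald Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Period. Math. Hungar.*, 61(1–2):55–65, 2010. Revised version of August 2, 2011.

[3] Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.*, 7:1079–1105, 2006.

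[4] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[5] Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.*, 6:4–22, 1985.

[6] Tor Lattimore. Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661, 2016.

[7] Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[8] Gary Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 42(6):1897–1908, 1971.

[9] Subhojyoti Mukherjee, K. P. Naveen, Nandan Sudarsanam, and Balaraman Ravindran. Efficient-UCBV: An almost optimal algorithm using variance estimates. In *Proceedings of the 32nd AAAI Conference on Artificial Intelligence*, 2018.

[10] Vianney Perchet and Philippe Rigollet. The multi-armed bandit problem with covariates. *Ann. Statist.*, 41(2):693–721, 2013.

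[11] Aleksandrs Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, 2019.

[12] Abraham Wald. On cumulative sums of random variables. *Ann. Math. Statist.*, 15(3):283–296, 1944.

[13] Kun Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.
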